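# WHICH ELIMINATIONS ACCELERATE SIMPLIFIED MONOTONE NEWTON ITERATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $Fy=0$ be a system whose Jacobian matrices are isotone and have nonnegative inverses between a lower solution $x^0$ and an upper solution $y^0$; they need not be M-matrices. To each partial elimination we attach a matrix $K$, computed from $B=F'(y^0)$. We prove that the elimination yields simplified Newton-Fourier enclosures at least as tight as the original ones, for every such system with the given $B$, if and only if $0\le K\le B^{-1}$. Within this range, a larger $K$ is never worse. As a consequence, there is a best way of eliminating given unknowns in this sense, and for irreducible M-matrices it differs from accurate elimination.

## 1. INTRODUCTION.

The monotone Newton theorem encloses a root of $Fy=0$ between the decreasing Newton iterates and the increasing Fourier iterates (see [3], [14]). The enclosure survives when one Jacobian matrix is used for several consecutive steps (see [16]). Abdel Masih and Milaszewicz proved that these simplified enclosures can only become tighter if an unknown is first eliminated *accurately*, that is, through the equation with the same index (see Theorem 3.3 in [1], and [13] for the ordinary Newton method). Their theorem requires M-matrix Jacobians, although the monotone Newton theorem only needs nonnegative inverses. They also point out that it can fail when another equation is used.

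Related comparison theorems are known for linear iterations [9], for functional elimination [10], for Brown's method [7], [11], [12], and for nonlinear Jacobi preconditioning [4]. To our knowledge, all of them give sufficient conditions that rely on the M-matrix sign pattern. Approximate elimination is analyzed, outside the monotone setting, in [8]; see [6] for its relatives in domain decomposition. Alefeld and Volkmann [2] give necessary and sufficient conditions for comparing abstract monotone iteration functions.

The purpose of this paper is to determine exactly which eliminations have the property found in [1]. We keep the isotonicity of $F'$ and the nonnegativity of its inverse, drop the sign pattern, and allow linear combinations of the equations to eliminate any subspace of unknowns. The answer is the inequality $0\le K\le F'(y^0)^{-1}$, where $K$ is the inverse of the pivot block, written as an $n\times n$ matrix. In particular, eliminating $y_j$ through $f_i$ is always safe precisely when
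$$F'(y^0)_{ij}\,\big(F'(y^0)^{-1}\big)_{ji}\ge1 .$$
Here "always" refers to all systems that share the matrix $F'(y^0)$; an elimination that fails the test may still help on a particular system.

Sufficiency is proved in Section 3, in a form that compares any two eliminations with $K\le L$. The eliminations may be truncated and may change from step to step. Section 4 proves necessity and identifies the best elimination of a given set of unknowns. Section 5 contains two examples. All comparisons are made at equal numbers of Newton steps and do not account for the cost of the elimination.

## 2. THE MONOTONE SETTING AND THE SIMPLIFIED ITERATIONS.

Inequalities between vectors or matrices are meant entrywise. Let $F=(f_i):D\to\mathbb R^n$ be continuously differentiable on an open set $D\subset\mathbb R^n$. Our standing hypotheses are the following.

**(H1)** $x^0\le y^0$, $\;X:=\langle x^0,y^0\rangle=\{y: x^0\le y\le y^0\}\subset D$, and $Fx^0\le0\le Fy^0$.

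**(H2)** On $X$, $F'$ is isotone ($x\le y$ implies $F'(x)\le F'(y)$), and $F'(y)^{-1}$ exists and is nonnegative.

Fix a nonsingular matrix $B$ with
$$B\ge F'(y^0),\qquad G:=B^{-1}\ge0 .$$
The choice $B=F'(y^0)$ is always available and is the main one. Put
$$Ny:=By-Fy,\qquad M_*:=N'(x^0)=B-F'(x^0).$$
On $X$, the derivative $N'$ is antitone and $0\le N'\le M_*$.

**LEMMA 2.1.** *Let $0\le K\le G$.*

(i) *If $a\le b\le c$ in $X$, then $0\le N'(c)(b-a)\le Nb-Na\le N'(a)(b-a)\le M_*(b-a)$.*

(ii) *If $0\le M\le M_*$, then $\rho(KM)=\rho(MK)<1$. Hence $(I-KM)^{-1}$ and $(I-MK)^{-1}$ are nonnegative and isotone in $K$ and $M$.*

(iii) *For each $q\in\mathbb R^n$, the equation $z=q+KNz$ has at most one solution in $X$.*

(iv) *$F$ has exactly one root $y^*$ in $X$.*

PROOF: For (i), integrate $N'$ from $a$ to $b$.

The splitting $F'(x^0)=B-M_*$ has $B^{-1}\ge0$, $M_*\ge0$ and $F'(x^0)^{-1}\ge0$. By the regular splitting theorem (see [15]), these conditions imply $\rho(GM_*)<1$. Since $0\le KM\le GM_*$, (ii) follows with the Neumann series.

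Two solutions in (iii) satisfy $|z-z'|\le KM_*|z-z'|$, so they coincide by (ii).

Finally, $y\mapsto GNy=y-GFy$ is continuous and isotone, and by (H1) it maps $X$ into itself. Its iterates from $y^0$ decrease to a root, which is unique by (iii). ∎

An *updating rule* is a sequence of integers with $0\le\mu(m)\le m$. The corresponding simplified Newton-Fourier (N-F) iterations are
$$y^{m+1}:=y^m-F'(y^{\mu(m)})^{-1}Fy^m,\qquad x^{m+1}:=x^m-F'(y^{\mu(m)})^{-1}Fx^m .\tag{2.1}$$
Steplength $p$ corresponds to $\mu(m)=p\lfloor m/p\rfloor$; our $y^{kp+i}$ is then the iterate $y^{k,i}$ of [1]. For $\mu\equiv0$ the Jacobian matrix is never updated.

**REMARK 2.2.** In this notation, Theorem 3.3 of [1] reads as follows. Assume in addition that $F'$ is an M-matrix on $X$ and that $f_1=0$ defines $y_1=g(\bar y)$, where $\bar y=(y_2,\dots,y_n)$. Let $\bar u^m,\bar v^m$ be the N-F iterates with steplength $p$ for the reduced system $f_i(g(\bar y),\bar y)=0$, $i\ge2$, started at $\bar x^0,\bar y^0$. Then
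$$x^m\le(g(\bar u^m),\bar u^m)\le y^*\le(g(\bar v^m),\bar v^m)\le y^m .\tag{2.2}$$
The proof in [1] uses that $g$ is isotone and that the reduced system inherits the hypotheses. Without the sign pattern $g$ need not be isotone, so we shall work in the full space.

## 3. ADMISSIBLE ELIMINATIONS AND THE COMPARISON THEOREM.

An *elimination* of rank $s$, $1\le s<n$, is a pair of $n\times s$ matrices $V,W$ with $W^TBV$ nonsingular. It replaces a point $w$ by a point $z$ such that
$$z-w\in\operatorname{range}V,\qquad W^TFz=0 .\tag{3.1}$$
No sign conditions are imposed on $V$ or $W$. The *matrix of the elimination* is
$$K:=V(W^TBV)^{-1}W^T .$$
We call a matrix $K$ *admissible* if $0\le K\le G$, and we call an elimination admissible if its matrix is. The matrix $K=0$ stands for no elimination.

For an index set $J$, let $E_J$ be the matrix with columns $e_j$, $j\in J$. The unknowns with indices in $J$ are eliminated through the equations with indices in $S$ by taking $V=E_J$ and $W=E_S$. Accurate elimination is the case $S=J$, and we denote its matrix by $K_J$.

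The conditions (3.1) are equivalent to
$$z=(G-K)Bw+KNz .\tag{3.2}$$
Indeed, (3.2) can be written as $(I-KB)(z-w)=-KFz$. The matrix $KB$ is a projection onto $\operatorname{range}V$. The left side lies in its kernel and the right side lies in its range, so they are equal only if both vanish, which is (3.1).

We may approximate the solution of (3.2) by
$$z^0:=w,\qquad z^{l+1}:=(G-K)Bw+KNz^l .\tag{3.3}$$
For an elimination this is $z^{l+1}=z^l-KFz^l$, a simplified Newton iteration for the $s$ equations in (3.1). However, (3.2) and (3.3) make sense for any matrix $K$. We write $P_K^\nu w:=z^\nu$, and $P_K^\infty w$ for the limit.

Call $w$ an *upper point* if $y^*\le w\le y^0$ and $Fw\ge0$, and a *lower point* if $x^0\le w\le y^*$ and $Fw\le0$.

**LEMMA 3.1.** *Let $K$ be admissible and let $w$ be an upper point. The sequence (3.3) decreases to the only solution of (3.2) in $X$. For $0\le\nu\le\infty$, the point $z=P_K^\nu w$ satisfies*
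$$y^*\le z\le w,\qquad Nz\le Bw,\qquad GFz\ge0 .\tag{3.4}$$
*For a lower point, the sequence increases to that solution and all inequalities in (3.4) are reversed.*

PROOF: The map $\Phi z:=(G-K)Bw+KNz$ is isotone on $X$, and $\Phi w=w-KFw\le w$. Since $Bw\ge Nw\ge Ny^*=By^*$, we also have
$$\Phi y^*=y^*+(G-K)(Bw-By^*)\ge y^* .$$
Thus $z^l$ decreases in $\langle y^*,w\rangle$ to a fixed point, which is unique in $X$ by Lemma 2.1(iii). Next, $Nz\le Nw\le Bw$. Finally, $z\ge\Phi z$ gives
$$GFz=z-GNz\ge(G-K)(Bw-Nz)\ge0 .$$
For a lower point, reverse each inequality. ∎

We do not claim that $Fz\ge0$. The weaker inequality $GFz\ge0$ will suffice.

Given admissible matrices $K_m$, numbers $\nu_m\in\{0,1,\dots,\infty\}$ and an updating rule $\mu$, define for $m=0,1,\dots$
$$\begin{aligned}
\hat y^m&:=P_{K_m}^{\nu_m}y^m, &\qquad y^{m+1}&:=\hat y^m-F'(\hat y^{\mu(m)})^{-1}F\hat y^m,\\
\hat x^m&:=P_{K_m}^{\nu_m}x^m, & x^{m+1}&:=\hat x^m-F'(\hat y^{\mu(m)})^{-1}F\hat x^m .
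\end{aligned}\tag{3.5}$$
For $K_m\equiv0$ this is (2.1). For $K_m\equiv K$ and $\nu_m\equiv\infty$ we call it the *exact process* with matrix $K$. Treating an elimination as a correction before a full Newton step is customary in nonlinear preconditioning (compare [8]).

**THEOREM 3.2.** *Under (H1) and (H2), the process (3.5) is well defined. Every $y^m$ is an upper point, every $x^m$ is a lower point, and*
$$x^m\le\hat x^m\le x^{m+1}\le y^*\le y^{m+1}\le\hat y^m\le y^m .$$
*Both sequences converge to $y^*$.*

PROOF: Suppose that the inequalities hold for all indices less than $m$, and that $y^m$ and $x^m$ are an upper and a lower point. Put $c:=\hat y^{\mu(m)}$ and $M:=N'(c)$. By Lemma 3.1,
$$x^m\le\hat x^m\le y^*\le\hat y^m\le y^m,\qquad \hat y^m\le c .$$
For $z\in X$, let $z^+:=z-F'(c)^{-1}Fz$. Since $F'(c)=B-M$, we have
$$Bz^+=Nz+M(z^+-z),\tag{3.6}$$
as well as
$$z-z^+=(I-GM)^{-1}GFz,\qquad z^+-y^*=F'(c)^{-1}\big(Nz-Ny^*-M(z-y^*)\big).$$

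Take $z=\hat y^m$. The last two expressions are nonnegative by (3.4) and Lemma 2.1, so $y^*\le z^+\le z$. By (3.6) and Lemma 2.1(i),
$$Fz^+=Nz-Nz^+-M(z-z^+)\ge0 .$$
Now take $z=\hat x^m$. The same two expressions are nonpositive, so $z\le z^+\le y^*\le c$, and the formula for $Fz^+$ gives $Fz^+\le0$. This completes the induction.

By (3.6), $By^{m+1}\le N\hat y^m\le Ny^m$. Hence $0\le y^{m+1}-y^*\le GM_*(y^m-y^*)$, and $y^m\to y^*$ because $\rho(GM_*)<1$. In the same way $0\le y^*-x^{m+1}\le GM_*(y^*-x^m)$. ∎

We now relate (3.5) to reduced systems. For an admissible elimination, complete $V$ and $W$ to nonsingular matrices $[V\ \bar V]$ and $[W\ \bar W]$. Write $y=V\xi+\bar V\bar y$, so that $\bar y$ collects the retained unknowns. For $z\in X$, Lemma 2.1(ii) gives
$$\det(W^TF'(z)V)=\det(W^TBV)\det(I-KN'(z))\ne0 .\tag{3.7}$$
Near any $z\in X$ with $W^TFz=0$, the equations $W^TFy=0$ therefore define a $C^1$ function $\xi=g(\bar y)$, and with it the reduced function
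$$\bar F\bar y:=\bar W^TF(Vg(\bar y)+\bar V\bar y).$$
By Lemma 2.1(iii), at most one such $z$ has a prescribed $\bar z$, so the branch is unambiguous.

**LEMMA 3.3.** *For the exact process of an admissible elimination, the retained parts $\bar x^m,\bar y^m$ of $x^m,y^m$ are the simplified N-F iterates of $\bar F\bar y=0$ with rule $\mu$. Moreover $\hat y^m=Vg(\bar y^m)+\bar V\bar y^m$, and likewise for $\hat x^m$.*

PROOF: The last statement follows from (3.1) and Lemma 3.1. Let $c=\hat y^{\mu(m)}$, let $z$ be $\hat y^m$ or $\hat x^m$, and write $F'(c)^{-1}Fz=V\xi+\bar V\bar d$. Then
$$[W\ \bar W]^TF'(c)[V\ \bar V]\begin{pmatrix}\xi\\ \bar d\end{pmatrix}=\begin{pmatrix}0\\ \bar F\bar z\end{pmatrix}.$$
By implicit differentiation, the Schur complement of the leading block is $\bar F'(\bar c)$. Thus $\bar d=\bar F'(\bar c)^{-1}\bar F\bar z$. ∎

We come to the main result.

**THEOREM 3.4.** *Assume (H1) and (H2). Let $(x^m,y^m)$ be generated by (3.5) with data $K_m,\nu_m,\mu$, and let $(u^m,v^m)$ be generated from the same starting points with data $L_m,\nu'_m,\mu'$. Suppose that for all $m$*
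$$0\le K_m\le L_m\le G,\qquad \nu_m\le\nu'_m,\qquad\mu(m)\le\mu'(m).$$
*Then for all $m$*
$$x^m\le u^m\le y^*\le v^m\le y^m,\qquad\hat x^m\le\hat u^m\le y^*\le\hat v^m\le\hat y^m .$$
*In particular, if $(x^m,y^m)$ are the unreduced iterates (2.1), then*
$$x^m\le u^m\le\hat u^m\le y^*\le\hat v^m\le v^m\le y^m .\tag{3.8}$$

PROOF: The maps $P_K^\nu$ need not be isotone, so we carry the stronger inequalities
$$Bx^m\le Bu^m,\qquad Bv^m\le By^m\tag{3.9}$$
through the induction. They are trivial for $m=0$. Assume (3.9) for $m$, and the inequalities with hats for all smaller indices. Multiplying (3.9) by $G$ gives $x^m\le u^m$ and $v^m\le y^m$.

*The elimination step.* Write $K=K_m$ and $L=L_m$, and put $z^l:=P_K^ly^m$ and $\zeta^l:=P_L^lv^m$. We have $\zeta^0\le z^0$. If $\zeta^l\le z^l$, then (3.9) and (3.4) give
$$\begin{aligned}\zeta^{l+1}=(G-L)Bv^m+LN\zeta^l&\le(G-L)By^m+LNz^l\\&=z^{l+1}-(L-K)(By^m-Nz^l)\le z^{l+1}.\end{aligned}$$
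Since $\zeta^l$ decreases, $\hat v^m=\zeta^{\nu'_m}\le\zeta^{\nu_m}\le z^{\nu_m}=\hat y^m$. The same computation for $x^m$ and $u^m$, with all inequalities reversed, gives $\hat x^m\le\hat u^m$.

*The Newton step.* By Theorem 3.2 and what has just been shown, $\hat v^{\mu'(m)}\le\hat v^{\mu(m)}\le\hat y^{\mu(m)}$. Hence
$$M:=N'(\hat y^{\mu(m)})\le M':=N'(\hat v^{\mu'(m)}).$$
Using (3.6), then $v^{m+1}\le\hat v^m$, and then Lemma 2.1(i), we obtain
$$\begin{aligned}Bv^{m+1}&=N\hat v^m+M'(v^{m+1}-\hat v^m)\le N\hat v^m+M(v^{m+1}-\hat v^m)\\&\le N\hat y^m+M(v^{m+1}-\hat y^m)=By^{m+1}+M(v^{m+1}-y^{m+1}).\end{aligned}$$
This says that $(I-MG)B(y^{m+1}-v^{m+1})\ge0$. By Lemma 2.1(ii), $Bv^{m+1}\le By^{m+1}$.

*The Fourier step.* Here $u^{m+1}\ge\hat u^m$ and $\hat x^m\le\hat u^m\le\hat y^{\mu(m)}$, so
$$\begin{aligned}Bu^{m+1}&=N\hat u^m+M'(u^{m+1}-\hat u^m)\ge N\hat u^m+M(u^{m+1}-\hat u^m)\\&\ge N\hat x^m+M(u^{m+1}-\hat x^m)=Bx^{m+1}+M(u^{m+1}-x^{m+1}).\end{aligned}$$
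As before, $Bu^{m+1}\ge Bx^{m+1}$. This proves (3.9) for $m+1$. The inequalities involving $y^*$, and the remaining ones in (3.8), come from Theorem 3.2. ∎

The effect of $K$ on the width of the enclosure can also be estimated. For admissible $K$, put
$$\Gamma_K:=(I-KM_*)^{-1}(G-K)(I-M_*G)^{-1}=F'(x^0)^{-1}-(I-KM_*)^{-1}K .\tag{3.10}$$
The two expressions agree because $G-K=(I-KM_*)G-K(I-M_*G)$. Thus $\Gamma_K$ decreases from $F'(x^0)^{-1}$ to $0$ as $K$ increases from $0$ to $G$.

**THEOREM 3.5.** *Assume (H1) and (H2). For the exact process with an admissible $K$, the widths $d^m:=\hat y^m-\hat x^m$ satisfy*
$$0\le d^{m+1}\le\Gamma_K\big(F'(\hat y^{\mu(m)})-F'(\hat x^m)\big)d^m\le\Gamma_KM_*d^m .\tag{3.11}$$
*If $F'$ has Lipschitz constant $\gamma$ on $X$ in the maximum norm and the steplength is $p$, then*
$$\|d^{(k+1)p}\|_\infty\le\big(\gamma\|\Gamma_K\|_\infty\big)^p\,\|d^{kp}\|_\infty^{p+1}.\tag{3.12}$$

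PROOF: Let $M=N'(\hat y^{\mu(m)})$. Subtracting the two instances of (3.6) gives
$$B(y^{m+1}-x^{m+1})=(I-MG)^{-1}\big(N\hat y^m-N\hat x^m-Md^m\big).$$
By Lemma 2.1, the last vector in parentheses lies between $0$ and $(F'(\hat y^{\mu(m)})-F'(\hat x^m))d^m$, and $0\le(I-MG)^{-1}\le(I-M_*G)^{-1}$. By (3.2),
$$d^{m+1}\le(G-K)B(y^{m+1}-x^{m+1})+KM_*d^{m+1}.$$
Together these give (3.11). For $kp\le m<(k+1)p$ we have $0\le\hat y^{kp}-\hat x^m\le d^{kp}$, and therefore
$$\|d^{m+1}\|_\infty\le\gamma\|\Gamma_K\|_\infty\|d^{kp}\|_\infty\|d^m\|_\infty .$$
Applying this $p$ times yields (3.12). ∎

**REMARK 3.6.** The tangent inequalities in the Newton and Fourier steps are those used in [1] and [14]. Equation (3.2) treats the part $K$ of $G$ implicitly and the part $G-K$ explicitly, much as in the classical passage from Jacobi to Gauss-Seidel iterations (see [15]). The inequalities $GFz\ge0$ and (3.9) take the place of the M-matrix hypothesis.

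## 4. NECESSITY OF THE CONDITION AND THE BEST ELIMINATION.

We show that the condition $K\le L\le G$ in Theorem 3.4 cannot be weakened, whatever the matrix $B$. When it fails, there is a system on which the comparison is strictly reversed at every step from the second on.

**THEOREM 4.1.** *Let $B$ be any matrix with $G=B^{-1}\ge0$. Let $0\le K\le G$, and let $L$ be the matrix of an elimination for which $K\le L\le G$ is false. Then there are $F:\mathbb R^n\to\mathbb R^n$, points $x^0,y^0$ and an index $i$ with the following properties.*

(i) *(H1) holds, (H2) holds on all of $\mathbb R^n$, $F'$ is Lipschitz, $F'(y^0)=B$ and $y^*=0$. If $B$ is an M-matrix, so is every $F'(y)$.*

(ii) *For both $K$ and $L$, equation (3.2) has exactly one solution in $\mathbb R^n$ for every $w$. Using these solutions, both exact processes are defined.*

(iii) *For any common updating rule, the upper iterates $y^m$ (for $K$) and $v^m$ (for $L$) satisfy*
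$$y^m=\lambda_mGe_i,\qquad v^m=\lambda'_mGe_i,\qquad0\le\lambda_m<\lambda'_m\qquad(m\ge2).$$

*Moreover, the part of $Ge_i$ retained by the elimination $L$ is nonzero.*

PROOF: Choose $i,j$ such that the numbers $a:=G_{ji}$, $\kappa:=K_{ji}$ and $\kappa':=L_{ji}$ satisfy either $\kappa'>a$ (Case 1) or $\kappa'<\kappa$ (Case 2). Since $0\le\kappa\le a$, in both cases $\kappa'\ne a$. If $Ge_i$ belonged to the subspace eliminated by $L$, then $Le_i=LB(Ge_i)=Ge_i$, contradicting $\kappa'\ne a$. This proves the last assertion.

*The system.* Let $r:=e_i+\eta(1,\dots,1)^T$, with $\eta>0$ so small that $((G-L)r)_j<0$ in Case 1 and $((K-L)r)_j>0$ in Case 2. Put $y^0:=Gr$ and $x^0:=-y^0$. All entries of $y^0$ are positive, since $G$ has no zero row. Let $\tau:=0$ in Case 1 and $\tau:=y^0_j$ in Case 2. Define
$$Fy:=By+\psi(y_j)e_i,\qquad\psi(0)=0,\qquad\psi'(t)=-\varepsilon\,\frac{(\tau-t)_+}{1+(\tau-t)_+},$$
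where $\varepsilon>0$ satisfies
$$\varepsilon y_j^0\le\eta,\qquad\varepsilon(a+\kappa+|\kappa'|)\le\tfrac14 .$$
Then $-\varepsilon<\psi'\le0$ and $|\psi(t)|\le\varepsilon|t|$. The function $\psi'$ is Lipschitz, strictly increasing on $(-\infty,\tau]$, and zero on $[\tau,\infty)$.

It follows that $Fx^0\le0\le Fy^0$, that $F'(y^0)=B$, and that $F'$ is isotone. With $\beta=\psi'(y_j)\le0$,
$$F'(y)=B+\beta e_ie_j^T,\qquad F'(y)^{-1}=G-\frac{\beta}{1+a\beta}\,Ge_ie_j^TG\ge0 .$$
This proves (i).

Since $Nz=-\psi(z_j)e_i$, equation (3.2) determines $z$ from $t=z_j$, and $t$ must solve
$$t+\kappa\psi(t)=((G-K)Bw)_j .$$
The left side vanishes at $0$ and has derivative at least $3/4$. The same is true with $L$ and $\kappa'$, which proves (ii). Also $\det(I-LN'(z))=1+\kappa'\psi'(z_j)\ne0$. Hence (3.7) holds everywhere, and the computation in Lemma 3.3 identifies the process for $L$ with the reduced N-F iterations.

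*A scalar recursion.* Put $t_m:=\hat y_j^m$ and $\beta_m:=\psi'(t_{\mu(m)})$. By (3.6), $By^{m+1}=\lambda_{m+1}e_i$, where
$$\lambda_{m+1}=\Lambda(\beta_m,t_m),\qquad\Lambda(\beta,t):=\frac{\beta t-\psi(t)}{1+a\beta}=\frac1{1+a\beta}\int_0^t(\beta-\psi'(\sigma))\,d\sigma .\tag{4.1}$$
Furthermore,
$$t_0+\kappa\psi(t_0)=((G-K)r)_j,\qquad t_m+\kappa\psi(t_m)=(a-\kappa)\lambda_m\quad(m\ge1).\tag{4.2}$$
The quantities $t'_m,\beta'_m,\lambda'_m$ of the second process obey the same equations with $L$ and $\kappa'$. From (4.1) and (4.2) we get $|\lambda_{m+1}|\le\frac43\varepsilon|t_m|$ and $|t_{m+1}|\le\frac43|a-\kappa|\,|\lambda_{m+1}|$, and likewise with primes. Hence
$$|t_{m+1}|\le\tfrac12|t_m|,\qquad|t'_{m+1}|\le\tfrac12|t'_m| .\tag{4.3}$$

*Case 1.* Here $t_0\ge0$ and $\psi=0$ on $[0,\infty)$, so $\lambda_m=t_m=0$ for all $m\ge1$. By the choice of $r$, $t'_0<0$. If $t'_0,\dots,t'_m$ are negative, then $t'_{\mu(m)}\le t'_m$ by (4.3). Thus $\psi'>\beta'_m$ on $(t'_m,0)$, and (4.1) gives $\lambda'_{m+1}>0$. Since $a-\kappa'<0$, we get $t'_{m+1}<0$. By induction, $\lambda'_m>0=\lambda_m$ for all $m\ge1$.

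*Case 2.* As $\varepsilon\to0$, the difference $t'_0-t_0$ tends to $((K-L)r)_j>0$. Decreasing $\varepsilon$ if necessary, we may assume $t_0<t'_0$. Theorem 3.2 gives $0\le t_0\le\tau$, so $t_m<\tau$ for $m\ge1$ by (4.3).

Suppose that $0\le t_l<t'_l$ for $l\le m$. Then $\psi'(t_m)\le\beta_m\le\beta'_m$ and $\psi'(t'_m)\le\beta'_m$. Since $\tau>0$, (4.1) gives $\lambda_{m+1}\ge0$ and $\lambda'_{m+1}>0$. For $t\ge0$ we have
$$\partial_\beta\Lambda=\frac{t+a\psi(t)}{(1+a\beta)^2}\ge0,$$
and therefore
$$\lambda_{m+1}\le\Lambda(\beta'_m,t_m)=\lambda'_{m+1}-\frac1{1+a\beta'_m}\int_{t_m}^{t'_m}(\beta'_m-\psi'(\sigma))\,d\sigma\le\lambda'_{m+1}.$$
The last inequality is strict when $t_m<\tau$, and so for all $m\ge1$.

It remains to show that $0\le t_{m+1}<t'_{m+1}$. Drop the index $m+1$. By (4.2), $0\le t\le\frac43a\lambda$, whence $|\psi(t)|\le\lambda/3$. Consequently
$$t+\kappa'\psi(t)=(a-\kappa')\lambda-(\kappa-\kappa')(\lambda+\psi(t))<(a-\kappa')\lambda'=t'+\kappa'\psi(t').$$
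If $\lambda>0$, strictness comes from $\lambda+\psi(t)>0$. If $\lambda=0$, it comes from $\lambda'>0$. Thus $t<t'$, and the induction is complete. ∎

Taking $K=0$ in Theorems 3.4 and 4.1, we obtain the announced criterion.

**COROLLARY 4.2.** *Fix a matrix $B$ with $B^{-1}\ge0$, an updating rule, and an elimination with matrix $L$. The exact process is defined and satisfies (3.8), for every system with (H1), (H2) and $F'(y^0)=B$, if and only if $0\le L\le B^{-1}$.*

The next result makes the criterion explicit.

**THEOREM 4.3.** *Let $G=B^{-1}\ge0$, and let $S,J$ be nonempty proper index sets of equal size with $B_{SJ}$ nonsingular.*

(i) *Eliminating the unknowns $J$ through the equations $S$ is admissible if and only if $0\le(B_{SJ})^{-1}\le G_{JS}$. For one unknown $y_j$ and one equation $f_i$, this means $B_{ij}G_{ji}\ge1$.*

(ii) *If $B$ is an M-matrix, this elimination is admissible if and only if $S=J$. Moreover, $J\subset J'$ implies $K_J\le K_{J'}$.*

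(iii) *If $B$ is symmetric positive definite and $B_{JJ}$ is diagonal, then $K_J$ is admissible. This covers the accurate elimination of any single unknown.*

(iv) *If $K$ is the matrix of an admissible elimination of rank $s$, then $G-K$ is the matrix of an admissible elimination of rank $n-s$.*

PROOF: (i) The matrix of the elimination is $E_J(B_{SJ})^{-1}E_S^T$.

(ii) Let $R$ be the complement of $J$. The principal submatrix $B_{JJ}$ is a nonsingular M-matrix, and $B_{JJ}G_{JJ}+B_{JR}G_{RJ}=I$. Hence
$$G_{JJ}=B_{JJ}^{-1}-B_{JJ}^{-1}B_{JR}G_{RJ}\ge B_{JJ}^{-1}\ge0 .$$
Applying this to $B_{J'J'}$ in place of $B$ gives $K_J\le K_{J'}$. Conversely, if $(B_{SJ})^{-1}\ge0$, then each column of $B_{SJ}$ contains a positive entry. Such an entry lies on the diagonal of $B$, so $J\subset S$, and thus $J=S$.

(iii) The Cauchy-Schwarz inequality for $B^{1/2}e_j$ and $B^{-1/2}e_j$ gives $B_{jj}G_{jj}\ge1$.

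(iv) Put $H:=G-K$. Then $0\le H\le G$, and $HB=I-KB$ is a projection of rank $n-s$, so $HBH=H$. In a full rank factorization $H=V_1W_1^T$, this identity gives $W_1^TBV_1=I$. ∎

**REMARK 4.4.** Part (ii), Lemma 3.3 and Theorem 3.4 contain (2.2), with no assumption on the domain of $g$. The M-matrix hypothesis of [1] cannot simply be deleted. Indeed, let $C$ be a cyclic permutation matrix of order $3$ and $G=I+C$. Then $B=\frac12(I-C+C^2)$ and $B_{jj}G_{jj}=\frac12$, so Theorem 4.1 gives a system that is slowed down by accurate elimination. The products $B_{ij}G_{ji}$ are known in process control as relative gains (see [5]).

Even for M-matrices, accurate elimination can be improved by combining the equations.

**THEOREM 4.5.** *Let $G=B^{-1}\ge0$ and let $J$ be a nonempty proper index set. Eliminate the unknowns $J$ through the equations*
$$(GFy)_j=0,\qquad j\in J .\tag{4.4}$$
*This elimination is admissible. Under (H1), (H2) and $B\ge F'(y^0)$, the enclosures of its exact process are contained in those of every admissible elimination of the same unknowns with the same updating rule.*

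*If $B$ is an irreducible M-matrix, there is a system with M-matrix Jacobians, satisfying (H1), (H2) and $F'(y^0)=B$, on which the upper iterates for (4.4) reach the root in one step, while those for accurate elimination never reach it.*

PROOF: Here $V=E_J$ and $W^T=E_J^TG$. Thus $W^TBV=I$, and the matrix of the elimination is $K^J:=E_JE_J^TG$. It consists of the rows $J$ of $G$ and is zero elsewhere, so it is admissible. The matrix of any elimination with $V=E_J$ vanishes outside the rows $J$. If it is admissible, it is therefore at most $K^J$, and Theorem 3.4 applies.

For an irreducible M-matrix, all entries of $G$ are positive. Take $j\in J$ and $i\notin J$, and use Case 2 in the proof of Theorem 4.1 with $K=K^J$ and $L=K_J$. Then $\kappa=a>0=\kappa'$. Row $j$ of $G-K$ vanishes, so $t_0=0$ and $\lambda_1=0$. On the other hand, $\lambda'_m>0$ for every $m\ge1$. ∎

With $B=F'(y^0)$, setting up (4.4) for one unknown requires one solution of a linear system with $B^T$. The elimination itself remains a scalar equation.

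## 5. TWO EXAMPLES.

Let $T=\operatorname{tridiag}(-1,2,-1)$ be of order $n$, and put $h=1/(n+1)$, $A=h^{-2}T$ and $\mathbf 1=(1,\dots,1)^T$. Norms are maximum norms. Recall that $A^{-1}\ge0$ and $\|A^{-1}\|\le1/8$.

**A fourth order problem.** For $n\ge4$, consider the discretized simply supported beam
$$f_i(y):=(A^2y)_i-2+e^{-y_i},\qquad x^0:=0,\qquad y^0:=2A^{-2}\mathbf 1 .$$
Take $B=A^2$. Hypothesis (H1) is immediate. The Jacobian $F'(y)=B-\operatorname{diag}(e^{-y_i})$ is isotone, and its inverse is nonnegative on $X$ because $G\ge0$ and $\|G\|\le1/64$. Since $B_{i,i+2}=h^{-4}>0$, no Jacobian is an M-matrix, and [1] does not apply.

By Theorem 4.3(iii), accurate elimination of every third unknown is admissible. Eliminating $y_{i+2}$ through $f_i$ is also admissible, for any one $i\le n-2$. To see this, note that on four consecutive indices $T^{-1}$ dominates the inverse of the corresponding matrix $T_4$ of order $4$, by Theorem 4.3(ii). Hence
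$$B_{i,i+2}\,G_{i+2,i}=(T^{-2})_{i+2,i}\ge(T_4^{-2})_{31}=(T_4^{-2})_{42}=\tfrac75 .$$
This elimination uses a differently numbered equation and still satisfies (3.8). It is also explicit, since $f_i$ is affine in $y_{i+2}$.

**A second order problem.** Let
$$f_i(y):=(Ay)_i+y_i^3-1,\qquad x^0:=0,\qquad y^0:=\mathbf 1 .$$
Then (H1) and (H2) hold, $B=F'(y^0)=A+3I$ is an M-matrix, and $M_*=3I$. For every admissible $K$,
$$\|(I-3K)^{-1}\|\le\|(I-3G)^{-1}\|=\|I+3A^{-1}\|\le\tfrac{11}8 .$$
If $J$ contains no more than $l$ consecutive indices, then $\|K_J\|\le\|A_{JJ}^{-1}\|\le(l+1)^2h^2/8$. By (3.10), accurate elimination of a fixed number $s$ of unknowns therefore changes $\Gamma_0=A^{-1}$ only by $O(h^2)$.

Now suppose that $s<n$ and that $s+1$ divides $n+1$. Let $J$ consist of the indices that are not multiples of $(n+1)/(s+1)$. By Theorem 4.3(iv), $K:=G-K_J$ is the matrix of an admissible elimination of rank $s$. It is a nonlinear coarse grid correction, of the kind familiar from two-grid methods (see [17]). Here (3.10) gives
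$$\|\Gamma_K\|\le\Big(\frac{11}8\Big)^2\|K_J\|\le\frac{121}{512\,(s+1)^2},$$
independently of $n$. The constant in (3.12) is thus $O(s^{-2p})$ for fixed $p$.

Table 5.1 lists the resulting bounds for the contraction factor $3\|\Gamma_K\|$ in (3.11), and a number of steps that guarantees $\|d^m\|<10^{-13}$. These are proved bounds rather than observed counts. They hold for every updating rule, including the one that never updates the Jacobian.

**TABLE 5.1**

| rank $s$ | bound for $3\Vert\Gamma_K\Vert$ | steps sufficient |
|---|---|---|
| no elimination | 0.375 | 31 |
| 3 | 0.045 | 10 |
| 7 | 0.012 | 7 |
| 15 | 0.0028 | 6 |
| 31 | 0.0007 | 5 |

Each elimination requires solving $s$ nonlinear equations, whose evaluation involves all of $F$. If (3.3) is stopped after finitely many steps, the table need not apply. By Theorem 3.4, the enclosures then still lie between those of the exact process and those of (2.1).

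## REFERENCES

[1] ABDEL MASIH, S. and MILASZEWICZ, J.P., *Accelerating simplified monotone Newton iterations*, revised version of June 1994.

[2] ALEFELD, G. and VOLKMANN, P., *Regular splittings and monotone iteration functions*, Numer. Math. 46, 213-228 (1985).

[3] BALUEV, A., *On the method of Chaplygin* (Russian), Dokl. Akad. Nauk SSSR 83, 781-784 (1952).

[4] BRENNER, K., *Acceleration of Newton's method using nonlinear Jacobi preconditioning*, in Finite Volumes for Complex Applications IX, Springer 2020.

[5] BRISTOL, E.H., *On a new measure of interaction for multivariable process control*, IEEE Trans. Automat. Control 11, 133-134 (1966).

[6] DOLEAN, V., GANDER, M.J., KHERIJI, W., KWOK, F. and MASSON, R., *Nonlinear preconditioning: how to use a nonlinear Schwarz method to precondition Newton's method*, SIAM J. Sci. Comput. 38 (2016); arXiv:1605.04419.

[7] FROMMER, A., *Comparison of Brown's and Newton's method in the monotone case*, Numer. Math. 52, 511-521 (1988).

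[8] LANZKRON, P.J., ROSE, D.J. and WILKES, J.T., *An analysis of approximate nonlinear elimination*, SIAM J. Sci. Comput. 17, 538-559 (1996).

[9] MILASZEWICZ, J.P., *Improving Jacobi and Gauss-Seidel iterations*, Linear Algebra Appl. 93, 161-170 (1987).

[10] MILASZEWICZ, J.P., *Comparison theorems for monotone Newton-Fourier iterations and applications in functional elimination*, Linear Algebra Appl. 220 (1995).

[11] MILASZEWICZ, J.P., *On Brown's and Newton's methods with convexity hypotheses*, J. Comput. Appl. Math. 150 (2003).

[12] MILASZEWICZ, J.P., *On Brown's method with convexity hypotheses*, Appl. Math. 49, 165-184 (2004).

[13] MILASZEWICZ, J.P. and ABDEL MASIH, S., *On elimination and fixed point iterations*, Comput. Math. Appl. 25, 43-53 (1993); errata, ibid. 27, 113-115 (1994).

[14] ORTEGA, J.M. and RHEINBOLDT, W.C., *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press 1970.

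[15] VARGA, R.S., *Matrix Iterative Analysis*, Prentice-Hall 1962.

[16] WOLFE, M.A., *On the convergence of some methods for determining zeros of order convex operators*, Computing 26, 45-56 (1981).

[17] XU, J., *Two-grid discretization techniques for linear and nonlinear PDEs*, SIAM J. Numer. Anal. 33, 1759-1777 (1996).
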